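# Three Easy Pieces: A Short Proof of the Sampling Error Bound for Triplet Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision replaces hand labels with the votes of noisy sources, whose accuracies must be learned from the votes alone. Fu et al. (2020) do this in closed form with a triplet method. Their main theorem bounds its sampling error for $m$ dependent, abstaining sources and $n$ data points. We give a short, elementary proof of that theorem for the same estimator. It uses one change of variables, one scalar inequality, and a fixed linear map. The resulting bound is also stronger. It does not involve the abstain rate, needs no lower bound on the estimated accuracies, and is $\mathcal O(\sqrt{m/n})$ on every triangulated graph that the theorem covers.

## 1. Introduction

Training labels are expensive, and weak supervision obtains them by combining cheap, unreliable sources such as rules and crowd workers (Dawid & Skene, 1979; Ratner et al., 2016). The difficulty is to learn how far each source can be trusted without seeing a true label. The FlyingSquid algorithm of Fu et al. (2020) reads this off the agreement rates within groups of three sources.

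Its central guarantee is their Theorem 1. If the cliques of the dependency graph have at most three vertices, the estimated label model parameters satisfy

$$
\mathbb E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_2\le \frac1{a_{\min}^5}\left(3.19\,C_1\sqrt{\frac mn}+\frac{6.35\,C_2}{\sqrt r}\,\frac m{\sqrt n}\right). \tag{1}
$$

Here $a_{\min}$ is a lower bound on the absolute accuracies, $r$ is the smallest nonzero abstain rate, and $C_1,C_2$ are constants. This bound also supplies the rate in their generalization theorem.

The original proof establishes two independence properties by matching configurations in products of partition sums. It then builds a linear system by induction, proves three concentration lemmas (two from matrix inequalities), and bounds twenty kinds of entries separately. We replace these steps with three observations:

- Multiplying each vote by its true label factors the model. Both independence properties follow.
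- After rescaling, the triplet formula is the geometric mean of two estimates of the same number, times a factor close to one. Two moments of a scalar average control its error.
- Each parameter table is a fixed linear function of at most 18 moments, and parity determines how each moment is estimated.

The proof invokes no lemma of Fu et al. and no concentration theorem.

## 2. The Weak Supervision Setting

We first fix notation (Section 2.1) and then describe the model and its parameters (Section 2.2). The model and algorithm are those of Fu et al. Appendix A translates between their notation and ours.

### 2.1 Problem Setup

There are hidden labels, or *tasks*, $\boldsymbol Y\in\{\pm1\}^D$, with a known prior. Source $i\in\{1,\dots,m\}$ casts a vote $\lambda_i\in\{-1,0,1\}$ on one task $Y(i)$, where $0$ means that it abstains. Its *accuracy* is $a_i=\mathbb E[\lambda_iY(i)]$. We observe $n$ independent copies of $\boldsymbol\lambda$.

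The *augmented vote* $v_i$ equals $\lambda_i$ if $\lambda_i\ne0$ and is an independent fair sign otherwise. Thus $\mathbb E[v_iv_j\mid\boldsymbol\lambda]=\lambda_i\lambda_j$ for $i\ne j$.

### 2.2 Label Model

**Dependencies.** The graph $G_{dep}$ joins each source to its task. It may also have edges between tasks, and a set $E$ of edges between sources that share a task. We call the connected components of $(\{1,\dots,m\},E)$ *blocks*. The Ising label model has the form

$$
P(\boldsymbol Y,\boldsymbol\lambda)\ \propto\ \psi(\boldsymbol Y)\prod_{i=1}^m\psi_i\big(\lambda_iY(i)\big)\prod_{\{i,l\}\in E}\exp(\gamma_{il}\lambda_i\lambda_l), \tag{2}
$$

with nonnegative functions $\psi,\psi_i$.

**Parameters.** The vector $\boldsymbol\mu$ lists the marginal tables of the maximal cliques and separator sets of $G_{dep}$. As in (1), cliques have at most three vertices. Tables over tasks alone are known. A maximal clique containing a source also contains its task, and hence so does a separator set. Every unknown table is therefore the joint law $\mu_C$ of the votes in $C$ and their task, where $C=\{i\}$ or $C=\{i,l\}\in E$. We include all $m+|E|$ such tables in $\boldsymbol\mu$, which can only increase the error.

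## 3. Estimating the Label Model

We first derive the identities behind the algorithm (Section 3.1), and then state the algorithm (Section 3.2).

### 3.1 The Triplet Identities

Put $Z_i=\lambda_iY(i)$, and write $Z_B=(Z_i)_{i\in B}$.

**Proposition 1.** *The vector $\boldsymbol Y$ and the vectors $Z_B$, one for each block $B$, are mutually independent.*

The proof is a substitution, given in Appendix B.1. We use two consequences.

**Even functions.** Suppose that $g$ depends on the votes of one block, with task $Y$, and that $g(-\lambda)=g(\lambda)$. Then $g(\lambda)=g(Z)$, so

$$
\mathbb E[Yg]=\mathbb E[Y]\,\mathbb E[g]. \tag{3}
$$

**Triplets.** Fix a source $i$ and write $Y=Y(i)$. A *triplet* for $i$ adds two partners $j,k$ such that $i,j,k$ lie in different blocks and

$$
\mathbb E[\lambda_j\lambda_k]=cd,\qquad\text{where } c=\mathbb E[\lambda_jY],\quad d=\mathbb E[\lambda_kY].
$$

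This equation is automatic if either partner, say $j$, votes on $Y$, because $\lambda_jY=Z_j$ is then independent of $\lambda_kY$. If both vote on other tasks, it is part of what makes the triplet valid. The triplet formula is derived from it, and the original proof relies on it too.

Let $A$ be the sure event, or an event $\{\lambda_l=0\}$ of positive probability with $\{i,l\}\in E$. Set $b=\mathbb E[\lambda_iY\mid A]$. The pair $(Z_i,\mathbf 1_A)$ is a function of $Z_B$ for the block $B$ of $i$, so it is independent of $(\lambda_jY,\lambda_kY)$. Since $Y^2=1$,

$$
\mathbb E[v_iv_j\mid A]=bc,\qquad \mathbb E[v_iv_k\mid A]=bd,\qquad \mathbb E[v_jv_k\mid A]=cd. \tag{4}
$$

Let $\hat x,\hat y,\hat z$ be the averages of these three products over the samples in which $A$ occurs. The triplet estimate of $|b|$ is

$$
T=\sqrt{|\hat x\hat y/\hat z|}, \tag{5}
$$

with $T=0$ when the formula is undefined.

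### 3.2 From Moments to Label Model Parameters

Fix $C$, with task $Y$. A *test function* $g$ is a product of one factor from $\{1,\ \lambda_i,\ \mathbf 1\{\lambda_i=0\}\}$ for each $i\in C$. Since $|C|\le2$, each test function is either even or of the form $\lambda_i\mathbf 1_A$, where $A$ is the sure event or the event that the other source abstains.

> **Algorithm 1** (Algorithm 2 of Fu et al., written in moments). For each $C$:
>
> 1. For every test function $g$, estimate $\mathbb E[g]$ by its sample mean $\hat{\mathbb E}[g]$.
> 2. For even $g$, estimate $\mathbb E[Yg]$ by $\mathbb E[Y]\,\hat{\mathbb E}[g]$.
> 3. For $g=\lambda_i\mathbf 1_A$, estimate $\mathbb E[Yg]=P(A)\,b$ by $\hat p\,\hat b$. Here $\hat p$ is the sample frequency of $A$, and $\hat b$ is $T$ with the sign of $b$ attached.
> 4. Return the unique real table $\hat\mu_C$ with these moments.

**Assumptions.** We keep three conventions from the original proof (Fu et al., Lemma 5).

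- Each source has a triplet, chosen independently of the data.
- The number $a_{\min}\in(0,1]$ is a lower bound on every $|a_i|$ and on the partner accuracies $|c|,|d|$. As in that proof, the accuracies in a triplet are measured against its common label $Y$.
- Signs are recovered correctly. Formally, Step 3 uses the true sign of $b$, or either sign if $b=0$. For any other sign rule, our bound applies to the error on the event that the rule is right.

Appendix C removes the last assumption when one sign per task is known.

## 4. Theoretical Analysis

We first state our bound, then deduce (1) from it, and finally discuss what else it gives. The proof is in Appendix B.2.

**Sampling Error.**

**Theorem 1.** *In the setting of Sections 2 and 3, for every $n\ge1$,*

$$
\mathbb E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_2\ \le\ \Big(\mathbb E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_2^2\Big)^{1/2}\ \le\ \frac{40}{a_{\min}^4}\sqrt{\frac{m+6|E|}{n}}.
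$$

**Recovering the Original Bound.** Since $6|E|\le3m^2$, the right side is at most

$$
\frac1{a_{\min}^4}\left(40\sqrt{\frac mn}+40\sqrt3\,\frac m{\sqrt n}\right).
$$

As $a_{\min}\le1$ and $r\le1$, this gives (1) with $C_1=13$ and $C_2=11$. It also gives the two special cases noted by Fu et al. The factor $\sqrt r$ is unnecessary when no source abstains, and the second term disappears when $E=\emptyset$.

**Interpreting the Bound.** Inference with a junction tree requires $G_{dep}$ to be triangulated, and in that case $E$ is a forest. Indeed, a shortest cycle in $E$ has no chord, so it would be a triangle, which forms a clique of size four with its task. Hence $|E|<m$, and

$$
\mathbb E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_2\le\frac{106}{a_{\min}^4}\sqrt{\frac mn}.
$$

On these graphs, dependent sources achieve the same rate as independent ones.

The hypotheses are also weaker. The original proof uses $a_{\min}$ as a lower bound on the *estimated* accuracies and on the *conditional* accuracies $b$, and takes $n$ large enough that no empirical denominator vanishes. Theorem 1 needs none of this.

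## 5. Related Work

**Triplet Estimators.** Joglekar et al. (2013) estimate the quality of crowd workers from three agreement rates, and Chaganty & Liang (2014) use three views in general latent variable models. The closest precedent for our scalar lemma is due to Bonald & Combes (2017). They prove a perturbation bound of order $\varepsilon/a^2$ for formula (5), where $\varepsilon$ is the error in the correlations and $a$ measures the accuracy of the best partners. Mazzetto et al. (2025) apply that bound under drift. The bound concerns independent workers and is used on a high-probability event. Proving (1) requires an expectation, including the event that the denominator is tiny, as well as the tables of dependent sources.

**Weak Supervision.** Chen et al. (2021) analyze the triplet method for non-abstaining sources with unmodeled dependencies. Chen et al. (2022) treat independent abstaining sources, with a bound that involves the smallest empirical agreement rate. Both results have asymptotic remainder terms, and neither estimates the tables of dependent pairs. We know of no previous proof of the full bound (1) other than the original.

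**Proof Techniques.** The substitution $Z_i=\lambda_iY(i)$ is the standard gauge transformation for spin systems (Mattis, 1976). Bonald & Combes use the same representation for independent workers. Bounding a function of sample means by a local estimate together with a crude polynomial bound is classical (Cramér, 1946). Our contribution is to combine these ideas into a short proof of the whole theorem, with the improvements of Section 4.

## 6. Conclusion

We have derived the sampling error bound of Fu et al. from a factorization of the label model and a scalar moment calculation. The argument removes the abstain rate from the bound, saves a power of $a_{\min}$, and gives the rate $\sqrt{m/n}$ on triangulated graphs with cliques of size at most three.

## References

Bonald, T. and Combes, R. A minimax optimal algorithm for crowdsourcing. *NeurIPS*, 2017. arXiv:1606.00226.

Chaganty, A. T. and Liang, P. Estimating latent-variable graphical models using moments and likelihoods. *ICML*, 2014.

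Chen, M. F., Cohen-Wang, B., Mussmann, S., Sala, F., and Ré, C. Comparing the value of labeled and unlabeled data in method-of-moments latent variable estimation. *AISTATS*, 2021. arXiv:2103.02761.

Chen, M. F., Fu, D. Y., Adila, D., Zhang, M., Sala, F., Fatahalian, K., and Ré, C. Shoring up the foundations: Fusing model embeddings and weak supervision. 2022. arXiv:2203.13270.

Cramér, H. *Mathematical Methods of Statistics*. Princeton University Press, 1946.

Dawid, A. P. and Skene, A. M. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28, 1979.

Fu, D. Y., Chen, M. F., Sala, F., Hooper, S. M., Fatahalian, K., and Ré, C. Fast and three-rious: Speeding up weak supervision with triplet methods. *ICML*, 2020. arXiv:2002.11955.

Joglekar, M., Garcia-Molina, H., and Parameswaran, A. Evaluating the crowd with confidence. *KDD*, 2013.

Mattis, D. C. Solvable spin systems with random interactions. *Physics Letters A*, 56, 1976.

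Mazzetto, A., Esfandiarpoor, R., Singirikonda, A., Upfal, E., and Bach, S. An adaptive method for weak supervision with drifting data. *AISTATS*, 2025. arXiv:2306.01658.

Ratner, A., De Sa, C., Wu, S., Selsam, D., and Ré, C. Data programming: Creating large training sets, quickly. *NeurIPS*, 2016.

---

Appendix A checks that our model and algorithm agree with the original ones. Appendix B contains the proofs. Appendix C gives extensions that Theorem 1 does not depend on.

## A. Details of the Model and Algorithm

**The model.** Fu et al. (Appendix C.1.3) encode $\lambda_i$ by two signs with difference $2\lambda_i$ and product $1-2\lambda_i^2$. Substituting these into their density gives (2), with $\gamma_{il}=4\theta_{i,l}$ and

$$
\psi_i(z)=(2-z^2)\exp\big(2\theta_iz+\theta_{i,i}(1-2z^2)\big).
$$

The factor $2-z^2$ counts encodings. The two encodings of an abstention have equal weight, so the first sign of the pair is our $v_i$. Their model without abstentions is (2) with $\psi_i(z)=z^2e^{\theta_iz}$ and $\gamma_{il}=\theta_{i,l}$.

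**The linear system.** They solve for $\hat\mu_C$ from estimated probabilities of the events "$W=1$ and all sources in $U$ abstain." Here $U\subseteq C$, and $W$ is a product of some of the remaining clique variables. Write $I_U$ for the indicator that all of $U$ abstains. The event has indicator

$$
\tfrac12\big(WI_U+W^2I_U\big).
$$

The functions $WI_U$ are exactly our functions $g$ and $Yg$. Since $Y^2=1$ and $\lambda_i^2=1-I_{\{i\}}$, each $W^2I_U$ is a linear combination of functions $I_{U'}$, which belong to both families (take the empty product for $W$). The two families therefore span each other.

Their estimates, listed in their Appendix D.1, treat $W^2I_U$ by its sample mean and $WI_U$ by Steps 1–3. So their system and Step 4 have the same solution.

## B. Proofs of Main Results

### B.1 Proof of Proposition 1

The map $(\boldsymbol Y,\boldsymbol\lambda)\mapsto(\boldsymbol Y,\boldsymbol Z)$ is a bijection. The ends of an edge $\{i,l\}\in E$ share a task, so $\lambda_i\lambda_l=Z_iZ_l$. Thus (2) becomes $\psi(\boldsymbol Y)$ times one function of $Z_B$ for each block $B$. ∎

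### B.2 Proof of Theorem 1 (Sampling Error)

Write $a=a_{\min}$. We bound the error of one triplet, then of one moment, and finally of the tables.

**Error of one triplet.**

**Lemma 1.** *Let each of $\hat x,\hat y,\hat z$ be an average of $N\ge1$ i.i.d. variables in $\{-1,0,1\}$. Suppose that their means are $bc,bd,cd$, where $|b|\le1$ and $|c|,|d|\ge a$. Then the estimate (5) satisfies*

$$
\mathbb E\,(T-|b|)^2\le\frac{15^2}{a^8N}.
$$

*Proof.* Let

$$
\varepsilon=a^{-2}\max\big\{|\hat x-bc|,\ |\hat y-bd|,\ |\hat z-cd|\big\}.
$$

Then $|\hat x/c|$ and $|\hat y/d|$ are within $\varepsilon$ of $|b|$, and hence so is their geometric mean $G$. Also, $|\hat z/(cd)|$ is within $\varepsilon$ of $1$.

Suppose that $\varepsilon\le1/2$. Then $T=GR$ with $R=|\hat z/(cd)|^{-1/2}$, and

$$
1-\varepsilon\le(1+\varepsilon)^{-1/2}\le R\le(1-\varepsilon)^{-1/2}\le1+\varepsilon.
$$

Therefore $\big|T-|b|\big|\le R\,\big|G-|b|\big|+|R-1|\le3\varepsilon$.

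Suppose instead that $\varepsilon>1/2$. A nonzero $\hat z$ has $|\hat z|\ge1/N$, so both $T$ and $|b|$ lie in $[0,\sqrt N]$. Therefore $(T-|b|)^2\le N\le16N\varepsilon^4$.

In both cases,

$$
(T-|b|)^2\le9\varepsilon^2+16N\varepsilon^4.
$$

A variable in $[-1,1]$ has variance at most $1$ and fourth central moment at most $4$. A centered average of $N$ independent copies thus has second moment at most $1/N$, and fourth moment at most $(4N+3N(N-1))/N^4\le4/N^2$. Summing over the three averages gives

$$
\mathbb E\varepsilon^2\le\frac3{a^4N},\qquad \mathbb E\varepsilon^4\le\frac{12}{a^8N^2}.
$$

The lemma follows because $a\le1$ and $27+192\le15^2$. ∎

**Error of one moment.** We claim that every moment estimate in Algorithm 1 has root mean square error at most

$$
\eta=\frac{16}{a^4\sqrt n}.
$$

In Steps 1 and 2, the estimate is an average of $n$ i.i.d. variables in $[-1,1]$. It is unbiased, by (3) in the case of Step 2, so its error is at most $1/\sqrt n$.

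In Step 3, put $p=P(A)$. If $p=0$, both the moment and its estimate vanish. Otherwise, let $N=n\hat p$ and write

$$
\hat p\hat b-pb=\hat p\,(\hat b-b)+(\hat p-p)\,b. \tag{6}
$$

The last term has root mean square at most $1/\sqrt n$. The first term vanishes when $N=0$. When $N\ge1$, condition on which samples fall in $A$. These $N$ samples are i.i.d. with law $P(\cdot\mid A)$, so (4) and Lemma 1 bound the conditional mean square of the first term by

$$
\frac{N^2}{n^2}\cdot\frac{15^2}{a^8N}\le\frac{15^2}{a^8n}.
$$

The triangle inequality in $L^2$ proves the claim.

**Error of the tables.** Let a real table $q$ on $\{-1,0,1\}$ have moments $s,t,u$ against $1,\lambda,\mathbf 1\{\lambda=0\}$. Then $q(0)=u$ and $q(\pm1)=(s-u\pm t)/2$, so

$$
\|q\|_2^2=u^2+\tfrac12(s-u)^2+\tfrac12t^2\le2(s^2+t^2+u^2).
$$

Likewise, a table on $\{\pm1\}$ with moments $s,t$ against $1,Y$ has entries $(s\pm t)/2$ and squared norm $\frac12(s^2+t^2)$.

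Step 4 is the tensor product of $|C|$ maps of the first kind and one of the second. It is therefore well defined and linear, with squared operator norm at most $2^{|C|-1}$. It sends the true moments to $\mu_C$. There are $6$ moments when $|C|=1$ and $18$ when $|C|=2$, so

$$
\mathbb E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_2^2\le\big(6m+2\cdot18\,|E|\big)\,\eta^2=\frac{1536\,(m+6|E|)}{a^8n}.
$$

Since $1536\le40^2$, Jensen's inequality completes the proof of Theorem 1. ∎

## C. Extensions

### C.1 Recovering Signs

Fu et al. (Appendix C.1.5) suggest two ways to choose signs. The first propagates one known sign per task, and for this approach the sign assumption can be removed.

**Proposition 2.** *Suppose that the sign of one source's accuracy is known for each task. With the sign rule below, Theorem 1 holds with $50$ in place of $40$ and no assumption of correct sign recovery.*

*Proof.* Consider Step 3 for source $i$ with partner $j$, and let $o$ be the source of known sign on $Y(i)$. If $o$ is outside the block of $j$, Proposition 1 gives $\mathbb E[v_ov_j]=a_oc$. Otherwise $o$ is outside the block of $i$, and we have $\mathbb E[v_ov_i]=a_oa_i$ and $\mathbb E[v_iv_j]=a_ic$.

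In either case, $\operatorname{sign}(c)$ is $\operatorname{sign}(a_o)$ times the signs of at most two means of magnitude at least $a^2$. Estimate it from the corresponding sample means, and multiply by $\operatorname{sign}(\hat x)$ to obtain the sign of $\hat b$. Break ties arbitrarily.

By Chebyshev's inequality, the estimate of $\operatorname{sign}(c)$ is wrong with probability at most $2/(a^4n)$. If $b\ne0$, then given $N\ge1$, the sign of $\hat x$ differs from that of $bc$ with probability at most $1/(Nb^2a^2)$. A wrong sign adds at most $2\hat p|b|$ to our bound on the absolute value of (6). This extra term has mean square at most

$$
4\left(\frac2{a^4n}+\frac1{a^2n}\right)\le\frac{4^2}{a^8n}.
$$

So the proof of Theorem 1 goes through with $\eta=20/(a^4\sqrt n)$. ∎

Their second rule assumes only that the accuracies have a positive sum. Some further assumption is then unavoidable, as an example like one of Bonald & Combes (2017) shows. Take a balanced label and four independent, non-abstaining sources with accuracies

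$$
\big(\tfrac12+t,\ \tfrac12,\ -\tfrac12,\ -\tfrac12\big)\qquad\text{or}\qquad\big(-\tfrac12+t,\ -\tfrac12,\ \tfrac12,\ \tfrac12\big).
$$

Both sums equal $t>0$. As $t\to0$, the two laws of the votes converge to the same limit while the parameters stay apart. For any fixed $n$, no estimator can then be accurate on both.

### C.2 Averaging and Clipping

The squared error of the mean or median of several triplet estimates is at most twice their average squared error. For the mean this follows from convexity. For the median, at least half of the estimates are at least as far from the target as it is. Aggregating triplets therefore changes the bound in Theorem 1 by at most a factor of $\sqrt2$.

If $T$ is replaced by $\min(T,1)$, the bound $\big|T-|b|\big|\le3\varepsilon$ in Lemma 1 holds for every $\varepsilon$. Theorem 1 then holds with $a_{\min}^2$ in place of $a_{\min}^4$.
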